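# A Fixed Formula Cannot Replace the Line Search on Smooth Star-convex Functions

Claude

*Autonomous unpublished manuscript*

**abstract:** We study deterministic first-order methods for functions that have a Lipschitz gradient and satisfy the strong convexity inequality only toward their minimizer. If $Q$ is the condition number, a bisection line search on exact function values is known to give complexity $\sqrt Q$, up to logarithms. We prove that, for large $Q$ and in sufficiently high dimension, order $Q\log(1/\varepsilon)/\log^2Q$ evaluations are needed to reach a small relative accuracy $\varepsilon$ by

- every method whose steps depend continuously on exact function values and gradients, and
- every method, continuous or not, that uses gradients only.

Steepest descent is therefore optimal in both classes up to a factor $\log^2Q$. We also treat inexact function values, and we determine up to the same factor how the complexity depends on the amount of negative curvature.

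**Key Words:** Unconstrained optimization, Conjugate gradient methods, Stepsize, Line search, Star-convex functions, Oracle complexity.

**Contents**

1. Introduction
2. Properties of the test functions
3. Lower bounds for methods without line search
4. Sharpness and discussions

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

With $g_k=\nabla f(x_k)$, a conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

To avoid the cost of a line search, Sun and Zhang [13] and Chen and Sun [3] computed $\alpha_k$ from a fixed formula containing a matrix. Wu [15] removed the matrix by evaluating the value $\bar f_{k+1}$ and the gradient $\bar g_{k+1}$ at $x_k+d_k$:

$$\alpha_k=\frac{-\delta g_k^Td_k}{(\bar g_{k+1}-g_k)^Td_k+\gamma\theta_k},\qquad
\theta_k=6(f_k-\bar f_{k+1})+3(g_k+\bar g_{k+1})^Td_k. \tag{1.3}$$

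Bouaziz and Laskri [1] studied the convergence of a two-parameter family with this stepsize on strongly convex functions.

Their work raises two questions. Can a formula do everything that a line search does? Do the function values, which enter (1.3) only through $\theta_k$, carry information that gradients cannot supply?

On strongly convex functions, neither a search nor function values improve the order of the worst-case complexity, since Nesterov's method is optimal and needs neither [12]. We show that the situation changes when the strong convexity inequality is required only toward the minimizer $x^*$:

$$f(x^*)\ge f(x)+\nabla f(x)^T(x^*-x)+\frac{\kappa}{2}\|x-x^*\|^2\qquad\text{for all }x. \tag{1.4}$$

Such functions are called strongly star-convex, or star-convex if $\kappa=0$. Let $\tau$ be the Lipschitz constant of $\nabla f$ and $Q=\tau/\kappa$.

On this class, steepest descent has complexity $O(Q\log(1/\varepsilon))$. Hinder, Sidford and Sohoni [8] obtained $O(\sqrt Q\log Q\log(Q/\varepsilon))$ with a deterministic method that performs a bisection on exact function values in each iteration. Wang and Wibisono [14] obtained acceleration with random coefficients instead of a search. Hermant, Aujol, Dossal and Rondepierre [7] showed that fixed coefficients suffice when the negative curvature is at most $\sqrt{\kappa\tau}$. The best lower bound known to us for this class is the classical one, of order $\sqrt Q\log(1/\varepsilon)$.

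Our aim is to prove that a deterministic method cannot dispense with the search. For large $Q$, small $\varepsilon$ and sufficiently high dimension, we obtain the lower bound

$$c\,\frac{Q}{\log^2Q}\,\log\frac1\varepsilon$$

for every method that depends continuously on exact values and gradients, and for every method that uses gradients only. The methods need not have the form (1.2). They may store the whole history and evaluate $f$ anywhere. If function values are supplied with relative error $\eta$ and $\eta Q$ is large, the bound holds for all deterministic methods, with $\eta Q$ in place of $Q$.

Several earlier results are related.

- Chewi, Bubeck and Salim [4] separated gradient information from value and gradient information for finding stationary points in dimension one. Jordan et al. [9] showed that function values are needed in deterministic nonsmooth optimization. We borrow the idea of hiding a change of $f$ between the sampled points.
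- Yue, Fang and Lin [16] proved a bound linear in $Q$ for the larger Polyak–Łojasiewicz class, where a line search does not help.
- For convex functions, recent work studies the power of predetermined [10], random [6] and value-dependent [17] coefficients within particular recurrences.

Our construction uses the resisting oracle of Nemirovsky and Yudin [11] and a chain of coordinates, as in [2, 8]. The new ingredient is a family of dyadic shortcuts along the chain, each of which conceals its far end for as many evaluations as it is long. Topological arguments against continuous procedures are familiar in approximation theory [5]; ours uses Brouwer's theorem.

Section 2 constructs the test functions. Section 3 proves the lower bounds. Section 4 gives upper bounds and discusses the scope of the results.

## 2. Properties of the test functions

**Assumption 2.1** *The gradient of $f$ is $\tau$-Lipschitz on $R^n$, and (1.4) holds for a minimizer $x^*$ and a constant $\kappa\in[0,\tau]$.*

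We write $\mathcal S(\kappa,\tau)$ for this class and $f^*=f(x^*)$.

**Definition 2.2** A *method* starts from a given point $z_1$. At $z_k$ it receives a vector $g_k$ and a number $\varphi_k$, and it chooses $z_{k+1}$ as a function of the history $(z_j,g_j,\varphi_j)_{j\le k}$. This function may depend on $k$, $n$, the parameters of the class and $f^*$. All iterates, trial points and outputs are counted among the $z_k$. The vector $g_k$ is always the exact gradient at $z_k$. We consider two models.

**(A) Inexact values.** The method is arbitrary, $0<\eta\le1$, and $|\varphi_k-f(z_k)|\le\eta\,(f(z_k)-f^*)$.

**(B) Fixed formula.** The values $\varphi_k=f(z_k)$ are exact, and each $z_{k+1}$ is a continuous function on the set of histories in which no gradient is zero. In this model we put $\eta=1$ in all formulas below.

A method that uses gradients only belongs to (A) with $\eta=1$. This includes (1.3) with $\gamma=0$, whenever $\beta_k$ is computed from gradients. For any $\gamma$, the methods of [1] with prescribed parameters belong to (B) once their denominators are safeguarded continuously. For example, each denominator $D$ may be replaced by $\max\{D,c\|g_k\|^2\}$ with $c>0$.

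Define

$$u(t)=t^2(1-t)^2,\qquad \sigma(t)=2t^2(1-t)\qquad(0\le t\le1),$$

and let both functions vanish outside $[0,1]$. The functions $u'$ and $\sigma$ are $2$-Lipschitz, and

$$2u(t)-tu'(t)=t\sigma(t). \tag{2.1}$$

**Lemma 2.3** *For every integer $\nu\ge1$ and every list $T\in R^{\nu-1}$ there is $S_T\in C^1(R)$ such that:*

1. *$|S_T|\le\eta u/16$;*
2. *$S_T'(t)=\sigma(t)$ for every entry $t$ of $T$;*
3. *$S_T'$ is $(332\nu/\eta)$-Lipschitz;*
4. *for each $t$, the numbers $S_T(t)$ and $S_T'(t)$ depend continuously on $T$.*

**Proof** Put $h=\eta/40$ and $p(t)=t(1-t)$. Divide $(0,1)$ into cells by the grid points $(1+e^{-mh})^{-1}$, $m\in\mathbb Z$. In the variable $y$ defined by $t=(1+e^{-y})^{-1}$, we have $dt/dy=p$ and $|d\log p/dy|\le1$. So on a cell $I$, with $p_I=\max_Ip$,

$$p\ge e^{-h}p_I,\qquad he^{-h}p_I\le|I|\le hp_I,\qquad 0\le\int_I\sigma\le2p_I|I|.$$

Let $D(t)$ be the distance from $t$ to the set formed by the grid points and the entries of $T$. These entries cut $I$ into at most $\nu$ pieces, so $\int_ID\ge|I|^2/(4\nu)$. Hence

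$$0\le c_I:=\frac{\int_I\sigma}{\int_ID}\le\frac{8\nu e^h}{h}\le\frac{330\nu}{\eta}.$$

On $I$, let $S_T$ be the primitive of $\sigma-c_ID$ that vanishes at both ends of $I$. Put $S_T=0$ outside $(0,1)$.

The functions $\sigma$ and $c_ID$ are nonnegative and have the same integral over $I$. Therefore

$$|S_T|\le\int_I\sigma\le2hp_I^2\le2he^{2h}u\le\eta u/16,$$

which is (1). Property (2) holds because $D$ vanishes at the entries of $T$.

Since $D$ also vanishes on the grid, $S_T'$ is continuous on $(0,1)$, with Lipschitz constant at most $2+330\nu/\eta$. It equals $\sigma$ on the grid, so it tends to zero at $0$ and $1$. This proves (3). Finally, $D$ and $c_I$ depend continuously on $T$, which gives (4). □

Let $\chi(b)=2b^2/(1+b^4)$. Then

$$\chi(1)=1,\qquad\chi'(1)=0,\qquad0\le\chi(b)\le2b^2,\qquad|b\chi'(b)|\le4b^2.$$

For $b\ne0$ define

$$\bar U(a,b)=b^2u(a/b),\qquad U_T(a,b)=\bar U(a,b)+\chi(b)S_T(a/b), \tag{2.2}$$

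and let both functions vanish for $b=0$.

**Lemma 2.4** *There is an absolute constant $C_0\ge4$ such that $\nabla U_T$ is $(C_0\nu/\eta)$-Lipschitz on $R^2$. Both $U_T$ and $\nabla U_T$ are jointly continuous in $(T,a,b)$. Moreover,*

$$|U_T-\bar U|\le\frac\eta8\bar U,\qquad a\,\partial_aU_T+b\,\partial_bU_T\ge U_T+\frac12\bar U, \tag{2.3}$$

*and, for every entry $t$ of $T$,*

$$\nabla U_T(1,1)=0,\qquad\nabla U_T(t,1)=\big(u'(t)+\sigma(t),\,0\big). \tag{2.4}$$

**Proof** Both terms of $U_T$ have the form $\Gamma=\psi(b)S(t)$ with $t=a/b$. Here $\psi''$, $\psi'/b$ and $\psi/b^2$ are bounded by absolute constants, and $S$ is supported in $[0,1]$. If $S'$ is $\Lambda$-Lipschitz, then $|S|,|S'|\le\Lambda$. For $b\ne0$,

$$\Gamma_a=\psi S'/b,\qquad\Gamma_b=\psi'S-\psi tS'/b,$$

and almost everywhere

$$\Gamma_{aa}=\frac{\psi S''}{b^2},\qquad
\Gamma_{ab}=\frac{\psi'S'}{b}-\frac{\psi(tS''+S')}{b^2},$$

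$$\Gamma_{bb}=\psi''S-\frac{2\psi'tS'}{b}+\frac{\psi(t^2S''+2tS')}{b^2}.$$

Thus $\nabla\Gamma$ is $O(\Lambda)$-Lipschitz on each half-plane $\pm b>0$. Also $\Gamma=O(\Lambda b^2)$ and $\nabla\Gamma=O(\Lambda|b|)$, so the bound extends across $b=0$. This proves the first claim. Joint continuity follows from this uniform bound and Lemma 2.3(4).

The first inequality in (2.3) follows from Lemma 2.3(1). By homogeneity,

$$a\,\partial_aU_T+b\,\partial_bU_T=2\bar U+b\chi'(b)S_T(t)\ge\tfrac74\bar U.$$

Since $U_T\le\frac98\bar U$, the second inequality follows.

At $b=1$ we have $\partial_aU_T=u'+S_T'$ and, by (2.1), $\partial_bU_T=t(\sigma-S_T')$. This gives (2.4). □

The point of (2.4) is that, at the points $(t,1)$ with $t$ in the list, the gradient does not depend on the list and has no component along the second variable.

We now assemble these functions. Fix integers $J\ge1$ and $K\ge2$, and put $N=2^J$ and $L=KN$. An *edge* is a pair $e=(i,j)$ with $0\le i<j\le L$ whose length $|e|=j-i$ belongs to $\{1,2,4,\dots,N\}$ and divides $i$.

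Each edge lies in one *block* $[mN,(m+1)N]$, $0\le m<K$, and receives the weight $w_e=8^{-m}$. The lengths of the edges in a block add up to $(J+1)N$.

For $|e|=1$ put $U_e=\bar U_e=(b-a)^2$. For $|e|>1$ put $\bar U_e=\bar U$ and $U_e=U_{T_e}$, where the list $T_e\in R^{|e|-1}$ will be chosen later. In both cases (2.3) holds, $\nabla U_e(1,1)=0$, and $\nabla U_e$ is $(C_0|e|/\eta)$-Lipschitz.

For $r\in R^L$, with the convention $r_0=0$, define

$$\Phi(r)=\sum_{e=(i,j)}w_eU_e(r_i,r_j),\qquad
\bar\Phi(r)=\sum_{e=(i,j)}w_e\bar U_e(r_i,r_j).$$

For $1\le i\le L$ define $\ell_i>0$ by $\ell_i^2=\sum w_e|e|$, where the sum runs over the edges having $i$ as an endpoint.

**Lemma 2.5** *With $\kappa_0=1/(128N(J+1)^2)$, every $r\in R^L$ satisfies*

$$\bar\Phi(r)\ge\kappa_0\sum_{i=1}^L\ell_i^2r_i^2. \tag{2.5}$$

**Proof** Let $B_m$ be the maximum of $|r_i|$ on block $m$, let $B_{-1}=0$, and let $E_m$ be the sum of $\bar U_e(r_i,r_j)$ over the edges of block $m$. We claim that

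$$B_m^2\le4B_{m-1}^2+32(J+1)E_m. \tag{2.6}$$

This is clear if $|r_{mN}|\ge B_m/2$, so suppose otherwise. Since $\bar U_e(-a,-b)=\bar U_e(a,b)$, we may assume that $r_q=B_m>0$ for some $q$ in the block. Let $p$ be the last index of the block before $q$ with $r_p<B_m/2$. Then $r_i\in[B_m/2,B_m]$ for $p<i\le q$.

Split $[p+1,q]$ into its maximal dyadic subintervals. There are at most two of each length. Together with $(p,p+1)$, they form a path of at most $2(J+1)$ edges from $p$ to $q$.

Every edge $(i,j)$ of this path satisfies

$$\bar U_e(r_i,r_j)\ge\tfrac14(r_j-r_i)_+^2.$$

This is immediate for edges of length one. For the other edges, $r_j\ge r_i$ implies $r_i/r_j\in[1/2,1]$, and then $\bar U=(r_i/r_j)^2(r_j-r_i)^2$.

The increments along the path add up to more than $B_m/2$. By the Cauchy–Schwarz inequality, $B_m^2/4\le2(J+1)\cdot4E_m$, which proves (2.6).

Multiplying (2.6) by $8^{-m}$ and summing gives $\sum_m8^{-m}B_m^2\le64(J+1)\bar\Phi(r)$. Finally,

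$$\sum_i\ell_i^2r_i^2=\sum_{e=(i,j)}w_e|e|(r_i^2+r_j^2)\le2(J+1)N\sum_m8^{-m}B_m^2.\qquad\square$$

Let $V=(v_1,\dots,v_L)$ be an orthonormal system in $R^n$, and let $\Pi$ be the orthogonal projection onto the complement of its span. Put

$$r_i(x)=1-\frac{v_i^Tx}{\ell_i},\qquad F(x)=\Phi(r(x))+\|\Pi x\|^2,\qquad x^*=\sum_{i=1}^L\ell_iv_i. \tag{2.7}$$

**Lemma 2.6** *For every choice of $V$ and of the lists $T_e$, we have $F\in\mathcal S(\kappa_0,C_0/\eta)$, $F(x^*)=0$, and*

$$F(x)\ge\tfrac78\kappa_0\|x-x^*\|^2. \tag{2.8}$$

**Proof** We have $\|x-x^*\|^2=\sum_i\ell_i^2r_i(x)^2+\|\Pi x\|^2$. So Lemma 2.5 gives

$$\bar F(x):=\bar\Phi(r(x))+\|\Pi x\|^2\ge\kappa_0\|x-x^*\|^2.$$

The first inequality in (2.3) yields (2.8). Each $r_i(x)$ is linear in $x-x^*$, so the second inequality yields

$$\nabla F(x)^T(x-x^*)\ge F(x)+\tfrac12\bar F(x)\ge F(x)+\frac{\kappa_0}{2}\|x-x^*\|^2.$$

This is (1.4).

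For $e=(i,j)$ put $\Delta_e(d)=(v_i^Td/\ell_i,\ v_j^Td/\ell_j)$, with first entry zero if $i=0$. The definition of $\ell_i$ gives $\sum_ew_e|e|\,\|\Delta_e(d)\|^2\le\|d\|^2$. Hence $G(x)=\Phi(r(x))$ satisfies

$$|(\nabla G(x)-\nabla G(y))^Td|\le\frac{C_0}\eta\sum_ew_e|e|\,\|\Delta_e(x-y)\|\,\|\Delta_e(d)\|\le\frac{C_0}\eta\|x-y\|\,\|d\|.$$

The term $\|\Pi x\|^2$ acts on the orthogonal subspace, and its gradient is $2$-Lipschitz. □

## 3. Lower bounds for methods without line search

Fix a method with $z_1=0$. The following procedure answers its queries. Its inputs are an orthonormal system $V$ and a vector $s$ in the cube $P=[-\eta/8,\eta/8]^L$.

**Algorithm 3.1**

Step 0: Set $k=1$.

Step 1: Put $r_i^k=r_i(z_k)$ for $1\le i<k$, and $r_i^k=1$ for $k\le i\le L$. As before, $r_0^k=0$.

Step 2: For every edge $e=(i,j)$ with $i<k<j$, append $r_i^k$ to the list $T_e$.

Step 3: With $p_k=z_k-\sum_{i\le k}(v_i^Tz_k)v_i$, return

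$$g_k=2p_k-\sum_{i=1}^k\partial_i\Phi(r^k)\frac{v_i}{\ell_i},\qquad
\varphi_k=(1+s_k)\bar\Phi(r^k)+\|p_k\|^2. \tag{3.1}$$

Step 4: If $k=L$, stop. Otherwise obtain $z_{k+1}$ from the method, increase $k$ by one and go to Step 1.

At the end each list $T_e$ has $|e|-1$ entries, so $\Phi$ and $F$ are determined. By (2.5), $\bar\Phi(r^k)>0$. By (2.3), the numbers

$$s_k'=\frac{\Phi(r^k)}{\bar\Phi(r^k)}-1$$

form a vector $s'\in P$.

**Lemma 3.2** *Algorithm 3.1 is well defined, every $g_k$ is nonzero, and $z_{k+1}$ depends only on $s$ and $v_1,\dots,v_k$. If*

$$v_i^Tz_k=0\qquad\text{for }1\le k\le i\le L, \tag{3.2}$$

*then, for $k\le L$,*

$$g_k=\nabla F(z_k),\qquad\varphi_k-F(z_k)=(s_k-s_k')\bar\Phi(r^k), \tag{3.3}$$

*and, for $k\le(K-1)N$,*

$$\|z_k-x^*\|^2\ge\tfrac1{10}\,8^{-k/N}\|x^*\|^2. \tag{3.4}$$

**Proof** Consider the contribution of an edge $e=(i,j)$ to $\nabla\Phi(r^k)$.

- If $j\le k$, the list $T_e$ is already complete, and only variables of index at most $k$ are involved.
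- If $i<k<j$, then $r_j^k=1$ and $r_i^k$ is an entry of $T_e$. By (2.4), the gradient of $U_e$ is $(u'(r_i^k)+\sigma(r_i^k),0)$, whatever the later entries are.
- If $i\ge k$, both variables equal $1$ and the gradient is zero.

Thus $\nabla\Phi(r^k)$ is known at Step 3, and $\partial_i\Phi(r^k)=0$ for $i>k$. This shows that the algorithm is well defined and that $z_{k+1}$ has the stated dependence.

By (2.3), $\sum_ir_i^k\partial_i\Phi(r^k)>0$, so some $\partial_i\Phi(r^k)$ with $1\le i\le k$ is nonzero. Since $p_k$ is orthogonal to $v_1,\dots,v_k$, we get $g_k\ne0$.

Under (3.2) we have $r(z_k)=r^k$ and $\Pi z_k=p_k$, which gives (3.3).

Let $m=\lceil k/N\rceil\le K-1$. Every index $i$ in block $m$ has $r_i(z_k)=1$. Therefore

$$\|z_k-x^*\|^2\ge2(J+1)N\,8^{-m},\qquad\|x^*\|^2=\sum_i\ell_i^2\le\tfrac{16}7(J+1)N.$$

The ratio is at least $\frac78\,8^{-m}\ge\frac7{64}\,8^{-k/N}$, which proves (3.4). □

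**Lemma 3.3** *Suppose that $n\ge2L$ in model (A), or $n\ge(L+1)^3$ in model (B). Then $s$ and $V$ can be chosen so that (3.2) holds and the answers (3.1) are admissible for $F$ in that model.*

**Proof** *Model (A).* Take $s=0$. Once $z_i$ is known, choose a unit vector $v_i$ orthogonal to $z_1,\dots,z_i$ and $v_1,\dots,v_{i-1}$. Then (3.2) holds. By (3.3) and (2.3),

$$|\varphi_k-F(z_k)|\le\frac\eta8\bar\Phi(r^k)\le\frac\eta7F(z_k).$$

*Model (B).* We need (3.2) together with $s=s'$.

Since all $g_k$ are nonzero, the method is continuous on every history that Algorithm 3.1 produces. By Lemma 2.4 and induction on $k$, all the $z_k$, and hence also $s'$, are continuous functions of $(s,V)$. These variables range over a compact set. It therefore suffices to find, for each $\epsilon>0$, a pair $(s,V)$ with

$$s=s',\qquad|v_i^Tz_k|\le\epsilon\quad(k\le i). \tag{3.5}$$

Choose mutually orthogonal subspaces $W_{i,c}$ of dimension $L+1$, for $1\le i\le L$ and $0\le c\le L$. We construct, successively in $i$, continuous unit vectors $v_i(s)\in\bigoplus_cW_{i,c}$ on $P$. They are automatically orthonormal.

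Suppose that $v_1(s),\dots,v_{i-1}(s)$ have been constructed. Then $z_1(s),\dots,z_i(s)$ are determined and continuous. Triangulate $P$ so finely that each of them varies by at most $\epsilon/\sqrt{L+1}$ on every simplex, and pass to the barycentric subdivision. Label each new vertex by the dimension of the face of which it is the barycenter. The vertices of any simplex then have distinct labels in $\{0,\dots,L\}$.

At a vertex $q$ with label $c$, choose a unit vector $y(q)\in W_{i,c}$ orthogonal to $z_1(q),\dots,z_i(q)$. Extend $y$ affinely over each simplex. The vectors at the vertices of a simplex are orthonormal, so

$$\|y(s)\|\ge\frac1{\sqrt{L+1}},\qquad|y(s)^Tz_k(s)|\le\frac\epsilon{\sqrt{L+1}}\quad(k\le i).$$

Set $v_i(s)=y(s)/\|y(s)\|$. Then the inequalities in (3.5) hold for every $s\in P$.

The map $s\mapsto s'(s,V(s))$ is continuous from $P$ into $P$. By Brouwer's theorem it has a fixed point, which gives (3.5). □

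**Theorem 3.4** *There are absolute constants $C$ and $H_0$ with the following property. Let $0<\kappa\le\tau$ and $H=\eta\tau/\kappa\ge H_0$. Let $M\ge1$ and $n\ge(M+H)^3$. For every method in model (A) or (B) there are $f\in\mathcal S(\kappa,\tau)$ with $x^*\ne z_1$, and admissible answers, such that*

$$\|z_k-x^*\|^2\ge\frac1{10}\exp\Big(-\frac{Ck\log^2H}{H}\Big)\|z_1-x^*\|^2,\qquad1\le k\le M. \tag{3.6}$$

*In model (A), dimension $n\ge2M+H$ is enough.*

**Proof** After a translation, $z_1=0$. Put $H_0=1024C_0$, and let $J\ge1$ be the largest integer such that $N=2^J$ satisfies

$$N(J+1)^2\le\frac{H}{128C_0}.$$

Then $4N\le H$, so $J+2\le\log_2H$. Maximality of $J$ gives

$$N\ge\frac{H}{256C_0(\log_2H)^2}.$$

Take $K=\lceil M/N\rceil+1$. Then $M\le(K-1)N$ and $L\le M+2N$, so the dimension requirements of Lemma 3.3 hold.

Multiplying the answers by $\eta\tau/C_0$ before passing them to the given method defines another method in the same model. Apply Lemma 3.3 to it, and put $f=(\eta\tau/C_0)F$. By Lemma 2.6, the gradient of $f$ is $\tau$-Lipschitz, and (1.4) holds with constant $\eta\tau\kappa_0/C_0\ge\kappa$. Now (3.4) gives (3.6). □

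**Theorem 3.5** *There is an absolute constant $c>0$ with the following property. Let $\tau,R>0$, $M\ge2$ and $n\ge(4M)^3$. For every method in model (A) or (B) there are $f\in\mathcal S(0,\tau)$ with a unique minimizer at distance $R$ from $z_1$, and admissible answers, such that*

$$\min_{k\le M}f(z_k)-f^*\ge\frac{c\,\eta\,\tau R^2}{M\log^2M}. \tag{3.7}$$

**Proof** Take $K=2$ and $N=2^J\in[M,2M)$, so that $L+1\le4M$. The number $\lambda=R/(\sum_i\ell_i^2)^{1/2}$ depends only on $R$ and $J$. Rescale the method as in the previous proof, apply Lemma 3.3, and put

$$f(x)=\frac{\eta\tau\lambda^2}{C_0}\,F\Big(\frac{x-z_1}\lambda\Big).$$

By (2.8) and (3.4), for $k\le M$,

$$f(z_k)-f^*\ge\frac{\eta\tau}{C_0}\cdot\frac78\kappa_0\cdot\frac{R^2}{80}.$$

Since $1/\kappa_0=O(M\log^2M)$, this is (3.7). □

## 4. Sharpness and discussions

For $f\in\mathcal S(\kappa,\tau)$, the steepest descent step $x^+=x-\nabla f(x)/\tau$ satisfies

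$$\|x^+-x^*\|^2\le\Big(1-\frac\kappa\tau\Big)\|x-x^*\|^2-\frac2\tau\big(f(x^+)-f^*\big).$$

This follows from (1.4) and $f(x^+)\le f(x)-\|\nabla f(x)\|^2/(2\tau)$. It gives the linear factor $1-1/Q$ when $\kappa>0$, and the error bound $\tau R^2/(2M)$ after $M$ steps when $\kappa=0$.

Steepest descent is a fixed formula and uses gradients only. So, for $\eta=1$, Theorems 3.4 and 3.5 are sharp up to the squared logarithm. The search of [8] attains $\sqrt Q$ up to logarithms, so the gap between a fixed formula and a line search is nearly quadratic.

We can also measure how much nonconvexity is needed to produce this gap. For $0\le\rho\le\tau$, let $\mathcal S(\kappa,\tau,\rho)$ consist of the functions $f\in\mathcal S(\kappa,\tau)$ for which $f+\frac\rho2\|\cdot\|^2$ is convex. The next estimate is a form of Nesterov's argument [12], and its accelerated case appears in [7]. We include the proof for completeness.

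**Proposition 4.1** *Let $\kappa>0$, $f\in\mathcal S(\kappa,\tau,\rho)$ and $q=(\sqrt Q+\rho/\kappa)^{-1}$. Starting from $x_1=\xi_1=z_1$, let*

$$y_k=\frac{x_k+q\xi_k}{1+q},\qquad x_{k+1}=y_k-\frac{\nabla f(y_k)}\tau,\qquad
\xi_{k+1}=(1-q)\xi_k+qy_k-\frac q\kappa\nabla f(y_k).$$

*Then $\|\xi_{k+1}-x^*\|^2\le2Q(1-q)^k\|z_1-x^*\|^2$.*

**Proof** Let $E_k=f(x_k)-f^*+\frac\kappa2\|\xi_k-x^*\|^2$ and $g=\nabla f(y_k)$. Since $y_k-x_k=q(\xi_k-y_k)$,

$$\begin{aligned}\frac\kappa2\|\xi_{k+1}-x^*\|^2={}&\frac\kappa2\Big[(1-q)\|\xi_k-x^*\|^2+q\|y_k-x^*\|^2-q(1-q)\|\xi_k-y_k\|^2\Big]\\&+q\,g^T(x^*-y_k)+(1-q)\,g^T(x_k-y_k)+\frac{q^2}{2\kappa}\|g\|^2.\end{aligned}$$

Apply (1.4) at $y_k$, together with

$$g^T(x_k-y_k)\le f(x_k)-f(y_k)+\frac\rho2\|x_k-y_k\|^2,\qquad f(x_{k+1})\le f(y_k)-\frac{\|g\|^2}{2\tau}.$$

We obtain

$$E_{k+1}\le(1-q)E_k+\frac{q(1-q)}2(\rho q-\kappa)\|\xi_k-y_k\|^2+\Big(\frac{q^2}{2\kappa}-\frac1{2\tau}\Big)\|g\|^2\le(1-q)E_k.$$

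Since $E_1\le\tau\|z_1-x^*\|^2$, the claim follows. □

**Corollary 4.2** *Let $Q\ge100$, $0\le\rho\le\tau$ and $0<\varepsilon\le1/Q$. Consider either the fixed formulas of model (B) or the deterministic methods that use gradients only. Let $\mathcal N$ be the least $M$ such that, in every dimension, some method of the chosen class guarantees $\|z_M-x^*\|^2\le\varepsilon\|z_1-x^*\|^2$ on $\mathcal S(\kappa,\tau,\rho)$. Then, with absolute constants $c,C>0$,*

$$\frac c{\log^2Q}\Big(\sqrt Q+\frac\rho\kappa\Big)\log\frac1\varepsilon\ \le\ \mathcal N\ \le\ C\Big(\sqrt Q+\frac\rho\kappa\Big)\log\frac1\varepsilon .$$

**Proof** The method of Proposition 4.1 belongs to both classes and gives the upper bound.

If $\rho/\kappa\ge\max\{H_0,\sqrt Q\}$, apply Theorem 3.4 with $\eta=1$ to the subclass $\mathcal S(\kappa,\rho)\subset\mathcal S(\kappa,\tau,\rho)$.

Otherwise $\sqrt Q+\rho/\kappa\le(1+H_0)\sqrt Q$. In that case we use the classical result [11] that every deterministic first-order method needs at least $c\sqrt Q\log(1/\varepsilon)$ evaluations on strongly convex quadratics of condition number $Q$ in sufficiently high dimension. □

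Thus the curvature condition $\rho\le\sqrt{\kappa\tau}$ of [7] is not a peculiarity of Nesterov's method. Up to logarithms, it is the threshold for full acceleration in both classes.

These results answer the two questions of the introduction on $\mathcal S(\kappa,\tau)$. To improve on steepest descent by a power of $Q$ in every dimension, a deterministic method must use function values, their relative error must be as small as a negative power of $Q$, and the method must be discontinuous. A bisection on exact values meets all three conditions. A continuous formula such as the safeguarded version of (1.3) fails the last one, whatever $\delta$ and $\gamma$ are.

The test functions are nonconvex, and Corollary 4.2 shows that this is unavoidable. The lower bounds also require high dimension, and they do not apply to randomized methods. We do not know whether the factor $\log^2Q$ can be removed.
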